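# On the Need for Exactness in Regularized Mathematical Programs with Complementarity and Disjunctive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical regularization methods that reach M-stationary points of mathematical programs with complementarity constraints lose this guarantee when their subproblems are solved approximately. Dussault, Haddou, Kadrani and Migot recover it by requiring part of the optimality conditions to hold exactly. We determine when such a requirement is needed. We consider all smooth regularizations that are fixed independently of the objective and of the iterates, with arbitrary auxiliary variables, penalty terms and positive tolerances. For a finite union of convex polyhedra, we prove that such a method can guarantee M-stationary cluster points if and only if the set splits into convex polyhedra so that fixing any one of them already gives M-stationarity. This fails for complementarity, vanishing and or-constraints, and holds for switching and cardinality constraints. For $q$ complementarity pairs, every such method with weakly stationary cluster points accepts at least $2^q$ strict sign patterns of multipliers, whereas M-stationarity accepts one. Equality occurs only for the patterns of C-stationarity. Finally, for every finite union of convex polyhedra, one exactly treated constraint restores M-stationarity under a weak constraint qualification.

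**Keywords** non-linear programming · MPCC · disjunctive constraints · regularization methods · approximate stationarity

**Mathematics Subject Classification** 90C30 · 90C33 · 49M37 · 58E05

## 1 Introduction

The Mathematical Program with Complementarity Constraints (MPCC) violates the usual constraint qualifications, and its minimizers need not be KKT points. Algorithms are therefore judged by weaker conditions, chiefly weak (W-), Clarke (C-) and Mordukhovich (M-) stationarity [1,2]. The last is the strongest of the three and is still necessary under mild assumptions. It plays the same role for disjunctive programs [3], which also cover vanishing, switching, cardinality and or-constraints.

A regularization method replaces the problem by a sequence of smooth non-linear programs. The method of Scholtes [4] reaches C-stationary points. Those of Kadrani, Dussault and Benchakroun [5] and of Kanzow and Schwartz [6] reach M-stationary points, provided that exact KKT points of the subproblems are computed. Kanzow and Schwartz [7] then showed that approximate KKT points reverse this ranking: the first method keeps its guarantee, while the other two drop to W-stationarity. Related methods for other disjunctive constraints are studied in [8–10].

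Dussault, Haddou, Kadrani and Migot [11] restored M-stationarity for the method of [5] by means of *strong* epsilon-stationary points. At such a point, the regularized constraint and its complementary slackness condition hold exactly. They also observed that slack variables change which of these points exist. Other approaches project onto the non-convex set [12], keep a disjunction in the subproblem [13], or use second-order information [14].

It is natural to ask whether a better formulation, possibly with many auxiliary variables, would make ordinary approximate KKT points sufficient. The counterexamples in [7,11] concern particular formulas. The critical point theory of Jongen, Rückmann and Shikhman [15] ties C-stationary points to the topology of the feasible set, but auxiliary variables can change that topology and remove these points (Example 3.1). Levin, Kileel and Boumal [16] study when a fixed smooth parametrization preserves stationarity with respect to the tangent cone, which is a different requirement.

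We answer the question for every constraint $F(x)\in K$ with $K$ a finite union of convex polyhedra.

- Theorem 4.1 shows that ordinary approximate KKT points can guarantee M-stationarity only when a trivial method already does, namely choosing one convex piece of $K$ and ignoring the others. It gives a geometric criterion for this case. Otherwise every regularization fails on a problem of projection onto $K$.
- Theorem 5.1 measures the loss for the MPCC. Every method with W-stationary limit points has a limit point at which all pairs violate the M-stationarity condition. Moreover, C-stationarity is the unique best guarantee when guarantees are compared by the number of strict sign patterns they accept.
- Theorem 6.1 shows that one constraint treated exactly, in the spirit of [11], suffices for every such $K$ under a weak constraint qualification.

The negative results concern subproblems and tolerances that do not depend on the objective or on earlier iterates. They produce bad subsequences that pass the first-order stopping test, and do not assert that a particular solver returns them. The proofs use the monotonicity trick of Struwe and Jeanjean [17,18], the Bunt–Motzkin theorem and a Mayer–Vietoris sequence.

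Section 2 collects the definitions. Section 3 describes the class of methods and proves a minimax lemma. Sections 4, 5 and 6 contain the three theorems, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Non-Linear Programming

All data are continuously differentiable, and $|\cdot|$ is the Euclidean norm. Consider

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0, \tag{1}$$

with Lagrangian $\mathcal L=f+g^T\nu^g+h^T\nu^h$. We use the stopping test of [11].

**Definition 2.1** A point $x$ is *$\epsilon$-feasible* for (1) if $g_i(x)\le\epsilon$ and $|h_i(x)|\le\epsilon$ for all $i$. It is *$\epsilon$-stationary* if, in addition, some multipliers satisfy

$$\|\nabla_x\mathcal L\|_\infty\le\epsilon,\qquad \nu^g\ge0,\qquad |\nu_i^g g_i(x)|\le\epsilon\ \text{ for all } i.$$

We need the quantitative deformation lemma.

**Lemma 2.1** ([19, Lemma 2.3]) *Let $E\in C^1(\mathbb R^n)$, $S\subset\mathbb R^n$, $c\in\mathbb R$ and $e,\delta>0$. Suppose that $|\nabla E|\ge 8e/\delta$ on*

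$$W=\{v:\operatorname{dist}(v,S)\le2\delta,\ |E(v)-c|\le2e\}.$$

*Then there is a homotopy of $\mathbb R^n$ that starts at the identity, fixes every point outside $W$, never increases $E$, and takes $S\cap\{E\le c+e\}$ into $\{E\le c-e\}$.*

### 2.2 Complementarity and Disjunctive Constraints

Throughout, $K\subset\mathbb R^d$ is a non-empty finite union of convex polyhedra, called pieces. We consider

$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad F(x)\in K. \tag{2}$$

Let $T_K(w)$ be the tangent cone and $\hat N_K(w)$ its polar. The limiting normal cone $N_K$ is obtained by closing the graph of $\hat N_K$; see [20]. We write $\Pi_D$ for the projection onto a closed convex set $D$.

**Definition 2.2** A feasible point $x^*$ of (2) is

- *M-stationary* if $-\nabla f(x^*)\in\nabla F(x^*)^TN_K(F(x^*))$;
- *asymptotically regular* if $\nabla F(x^*)^TN_K(F(x^*))$ contains every limit of vectors $\nabla F(x^k)^T\xi^k$ with $x^k\to x^*$, $w^k\to F(x^*)$ and $\xi^k\in N_K(w^k)$.

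Asymptotic regularity is the constraint qualification of [21]. It holds when $F$ is the identity and, for the MPCC, under MPCC-MFCQ.

The constraint $0\le G(x)\perp H(x)\ge0$ with $q$ pairs corresponds to $K=L^q$, where

$$L=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}.$$

Ordinary constraints add a convex polyhedral factor to $K$. Without them, a feasible point is W-stationary if

$$\nabla f=\sum_i(\lambda_i^G\nabla G_i+\lambda_i^H\nabla H_i),$$

with $\lambda_i^G=0$ when $G_i>0$ and $\lambda_i^H=0$ when $H_i>0$. On the pairs with $G_i=H_i=0$, C-stationarity also asks that $\lambda_i^G\lambda_i^H\ge0$. M-stationarity asks that both multipliers be positive or that their product vanish.

All our counterexamples are *projection problems*

$$\min_w\ \alpha|w-z|^2\quad\text{s.t.}\quad w\in K,\qquad \alpha>0,\ z\in\mathbb R^d. \tag{3}$$

Their M-stationary points form the set $\Sigma(z)=\{w\in K:z-w\in N_K(w)\}$.

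**Lemma 2.2**

1. *There is a finite family $\mathcal A$ of affine subspaces such that $\Sigma(z)\subset\{\Pi_A(z):A\in\mathcal A\}$ for all $z$.*
2. *For $z$ outside a finite union of hyperplanes, every $w\in\Sigma(z)$ satisfies $z-w\in\hat N_K(w)$ and is a strict local minimizer of (3).*

*Proof* Partition $K$ into relatively open cells according to the signs of the affine functions defining the pieces. On a cell $\tau$, the cone $\hat N_K$ has a constant value $N_\tau$. It lies in the orthogonal complement $\tau^\perp$ of the directions of $\tau$. The graph of $N_K$ is therefore $\bigcup_\tau\bar\tau\times N_\tau$, and the affine hulls of the cells give the first claim.

If $z-w\in N_K(w)\setminus\hat N_K(w)$, then $z\in(\bar\tau\setminus\tau)+\tau^\perp$ for some $\tau$. These sets lie in finitely many hyperplanes. If $z-w\in\hat N_K(w)$, then every $w'\in K$ near $w$ has $w'-w\in T_K(w)$, so that $|w'-z|^2\ge|w-z|^2+|w'-w|^2$. □

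## 3 Regularization Methods and Their Limit Points

### 3.1 The Class of Methods

We consider subproblems

$$\min_{x\in\mathbb R^n,\ y\in\mathbb R^{r_k}} f(x)+p_k(F(x),y)\quad\text{s.t.}\quad\Psi_k(F(x),y)\le0,\ \ \Theta_k(F(x),y)=0. \tag{4}$$

The numbers of variables and constraints may grow with $k$. We assume no separability, no constraint qualification and no bound on $y$.

**Definition 3.1** A *regularization of $K$* is a sequence of $C^1$ maps $p_k,\Psi_k,\Theta_k$ on $\mathbb R^d\times\mathbb R^{r_k}$, together with positive tolerances $\epsilon_k\to0$, such that:

- **(R1)** If, along a subsequence, $(w^k,y^k)$ is $\epsilon_k$-feasible for $\Psi_k\le0$, $\Theta_k=0$ and $w^k\to w$, then $\liminf p_k(w^k,y^k)\ge0$. This lower limit is $+\infty$ when $w\notin K$.
- **(R2)** For every $w\in K$ there are feasible points $(w^k,y^k)$ with $w^k\to w$ and $p_k(w^k,y^k)\to0$.

A *limit point of the method* on (2) is the limit of a subsequence $x^k$ such that $(x^k,y^k)$ is $\epsilon_k$-stationary for (4) and $p_k(F(x^k),y^k)$ is bounded above.

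Conditions (R1) and (R2) only say that (4) approximates (2). They hold with $p_k=0$ for the methods of [4–6], with or without slack variables, and for the lifting of Stein [22]. They also hold for the penalty $\rho_kG^TH$ with $G,H\ge0$ when $\rho_k\to\infty$ and $\rho_k\epsilon_k\to0$. Limit points are feasible by (R1).

**Example 3.1** (Branch selection) Let $K=D_1\cup\dots\cup D_N$ with convex polyhedra $D_j$, and put $d_j=\operatorname{dist}(\cdot,D_j)^2$. Take a smooth $\chi\ge0$ equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. With $y\in\mathbb R$, set

$$p_k(w,y)=k\sum_{j=1}^N\chi(y-j)\,d_j(w),\qquad\Theta_k(w,y)=\prod_{j=1}^N(y-j).$$

For large $k$, we have $p_k=kd_j$ near each $\epsilon_k$-feasible point, for some $j$. Hence this is a regularization. Its $\epsilon_k$-stationary points satisfy, with $w=F(x)$,

$$\|\nabla f(x)+\nabla F(x)^T\xi\|_\infty\le\epsilon_k,\qquad \xi=2k(w-\Pi_{D_j}w)\in N_{D_j}(\Pi_{D_j}w). \tag{5}$$

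Take $K=L$ with its two half-axes as pieces. For $z=(1,1)$ in (3), the origin is a limit point of the Scholtes method but not of branch selection. For $z=(1,-1)$, it is a limit point of branch selection although it is not C-stationary. The bad limit points thus depend on the method.

### 3.2 A Minimax Lemma

Fix a regularization. For $v=(w,y)$, a function of $w$ is also regarded as a function of $v$. We say that $v^k=(w^k,y^k)$ *approaches* $w$ if $w^k\to w$. We first absorb the constraints into one smooth function.

**Lemma 3.1** *There are $C^1$ functions $P_k\ge0$ on $\mathbb R^d\times\mathbb R^{r_k}$ such that the sets*

$$X_k(R)=\{(w,y):|w|\le R,\ P_k(w,y)\le R\}$$

*have the following properties.*

1. *If points of $X_k(R)$ approach $w$ along a subsequence, then $w\in K$.*
2. *Every $w\in K$ is approached by points of $X_k(R)$, for some $R$.*
3. *Given $R$, for all large $k$, every $v\in X_k(R)$ with $|\nabla(\alpha|w-z|^2+P_k)(v)|\le\epsilon_k$ is $\epsilon_k$-stationary for the regularization of (3), and $p_k(v)\le R$.*

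*Proof* Let $V_k=|\max(\Psi_k,0)|^2+|\Theta_k|^2$. Put $\theta(s)=s+2$ for $s\ge-1$ and $\theta(s)=e^{s+1}$ for $s<-1$. Define

$$P_k=\theta(p_k)+\frac{\epsilon_k}{2}\log(1+\rho_kV_k),$$

with $\rho_k$ so large that $\frac{\epsilon_k}{2}\log(1+\rho_k\epsilon_k^2)\ge k$. For $k>R$, the points of $X_k(R)$ are $\epsilon_k$-feasible and satisfy $p_k\le R$. The first two claims now follow from (R1) and (R2).

By (R1), we also have $p_k>-1$ on $X_k(R)$ for large $k$. There,

$$\nabla P_k=\nabla p_k+\sum_i\nu_i\nabla\Psi_{k,i}+\sum_i\nu_i'\nabla\Theta_{k,i},$$

where

$$\nu_i=\frac{\epsilon_k\rho_k\max(\Psi_{k,i},0)}{1+\rho_kV_k},\qquad \nu_i'=\frac{\epsilon_k\rho_k\Theta_{k,i}}{1+\rho_kV_k}.$$

These multipliers satisfy $\nu_i\ge0$ and $0\le\nu_i\Psi_{k,i}\le\epsilon_k$. □

For compact sets $B\subset A$, a *deformation of $(A,B)$ within $Y$* is a continuous map $\gamma:[0,1]\times A\to Y$ with $\gamma(0,v)=v$ on $A$ and $\gamma(s,v)=v$ on $B$. Its *end set* is $\gamma(1,A)$.

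The next lemma says that an obstruction to descent produces a limit point. An ordinary minimax argument would control only the sum of the objective and the penalty. We separate the two by varying their relative weight, as in [17,18].

**Lemma 3.2** *Let $\varphi(w)=|w-z|^2$ and $\beta\in\mathbb R$. Let $B_k\subset A_k\subset X_k(R)$ be compact, with $\limsup\max_{B_k}\varphi<\beta$, where $\max\emptyset=-\infty$. Put $\bar m=\limsup\max_{A_k}\varphi$. Then at least one of the following holds.*

*(i) For some $R'$ and all large $k$, there is a deformation of $(A_k,B_k)$ within $X_k(R')$ with $\varphi<\beta$ on its end set.*

*(ii) For every $\eta>0$ there are $\alpha>0$, a limit point $\bar w$ of the method on (3), a number $R'$ and, along a subsequence, deformations of $(A_k,B_k)$ within $X_k(R')$ with end sets $A_k'$, such that points of $A_k'$ approach $\bar w$ and*

$$\beta-\eta\le\varphi(\bar w)\le\bar m+\eta,\qquad\max_{A_k'}\varphi\le\varphi(\bar w)+\eta.$$

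*Proof* Assume that (i) fails. Pass to a subsequence along which, for each $R'$, the deformation in (i) exists for only finitely many $k$.

*Minimax values.* Let $b=\max_{|w|\le R}\varphi+R+1$. For $\mu\in(0,1]$ put

$$E_{k,\mu}=\varphi+\mu P_k,\qquad Y_k(\mu)=\{E_{k,\mu}<b\}.$$

Then $A_k\subset Y_k(\mu)\subset X_k(R_\mu)$, with $R_\mu$ independent of $k$. Let $c_k(\mu)$ be the infimum of $\max_{A'}E_{k,\mu}$ over the end sets $A'$ of deformations of $(A_k,B_k)$ within $Y_k(\mu)$.

As $\mu$ grows, $E_{k,\mu}$ increases and $Y_k(\mu)$ shrinks. The functions $c_k$ are thus non-decreasing, and they are uniformly bounded. By Helly's selection theorem, we may assume that they converge pointwise to a function $c_\infty$. For each $\mu$ we have $c_k(\mu)\ge\beta$ for large $k$, and $c_\infty(\mu)\le\bar m+\mu R$. Hence

$$m:=\lim_{\mu\downarrow0}c_\infty(\mu)\in[\beta,\bar m].$$

*Choice of the weight.* Put $\kappa=\eta/7$. Choose $\mu_0\in(0,\frac12)$ such that

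$$6\mu_0\le\kappa,\qquad c_\infty(2\mu_0)<m+\kappa,\qquad\limsup\max_{B_k}\varphi+2\mu_0R<\beta.$$

Monotone functions are differentiable almost everywhere, and Fatou's lemma gives

$$\int_{\mu_0}^{2\mu_0}\liminf_k c_k'(\mu)\,d\mu\le c_\infty(2\mu_0)-c_\infty(\mu_0)<\kappa.$$

So there is $\mu\in(\mu_0,2\mu_0)$ at which every $c_k$ is differentiable and $\mu c_k'(\mu)<2\kappa$ for infinitely many $k$. Keep these indices. For large $k$ they also satisfy

$$|c_k(\mu)-m|<\kappa,\qquad\max_{B_k}E_{k,\mu}<c_k(\mu).$$

*Approximate stationary points.* Fix such a $k$, and write $E=E_{k,\mu}$, $c=c_k(\mu)$ and $c'=c_k'(\mu)$. For $s>0$ put $e=(c'+2)s$. Take $s$ so small that

$$2e<\min\{\kappa,\ c-\max_{B_k}E\},\qquad16ke\le\mu\epsilon_k,\qquad c_k(\mu+s)<c+e.$$

There is a deformation within $Y_k(\mu+s)\subset Y_k(\mu)$ whose end set $A_k'$ satisfies $E+sP_k\le c+e$. In particular, $\varphi\le m+2\kappa$ on $A_k'$.

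Let $S=\{v\in A_k':E(v)\ge c-s\}$. On $S$ we have $P_k\le c'+3$. Therefore $\mu P_k\le3\kappa$ and $\varphi\ge m-5\kappa$ on $S$.

We claim that some $v^k$ satisfies

$$\operatorname{dist}(v^k,S)\le1/k,\qquad|E(v^k)-c|\le2e,\qquad|\nabla E(v^k)|\le\mu\epsilon_k.$$

Otherwise Lemma 2.1 applies with $\delta=1/(2k)$. Its homotopy fixes $B_k$, preserves $Y_k(\mu)$ and takes all of $A_k'$ into $\{E\le c-s\}$. This contradicts the definition of $c$.

Since $E(v^k)\le m+2\kappa$, the points $v^k$ lie in $X_k(R'')$ for a fixed $R''$. By Lemma 3.1, they are $\epsilon_k$-stationary for $\alpha=1/\mu$ and large $k$. A subsequence approaches a limit point $\bar w$, which is also approached by points of the sets $S$. Thus $m-5\kappa\le\varphi(\bar w)\le m+2\kappa$, and (ii) follows. □

## 4 Convergence of Epsilon-Stationary Sequences to M-Stationary Points

We now characterize the sets for which no exactness is needed. A polyhedron counts as one of its own faces, and $\dim\emptyset=-1$.

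**Theorem 4.1** *Let $K\subset\mathbb R^d$ be a non-empty finite union of convex polyhedra. The following are equivalent.*

*(a) Some regularization of $K$ has only M-stationary limit points on all projection problems (3).*

*(b) For some regularization of $K$ and all data $f,F$, every asymptotically regular limit point on (2) is M-stationary.*

*(c) $K$ is the union of convex polyhedra $D_1,\dots,D_N$ such that $N_{D_j}(w)\subset N_K(w)$ for all $j$ and all $w\in D_j$.*

*(d) $K$ is the union of convex polyhedra $D_1,\dots,D_N$ such that $\dim(D_i\cap Q)<\dim Q$ whenever $i\ne j$ and $Q$ is a non-empty face of $D_j$.*

*Proof* Under (c), relation (5) shows that branch selection satisfies (b). Clearly (b) implies (a). We prove in four steps that (a) implies (c), and then compare (c) with (d).

*Step 1: construction of a piece.* Fix $w^0\in K$ and points $v^{0,k}\in X_k(R_0)$ approaching it. For each integer $R\ge R_0$, let $\Omega_k(R)$ be the path component of $v^{0,k}$ in $X_k(R)$.

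Passing to a subsequence of the regularization preserves (a). By a diagonal argument, we may assume that, for each $R$, the projections of $\Omega_k(R)$ onto $\mathbb R^d$ converge in the sense of Painlevé–Kuratowski to a set $D^R$ [20, Theorem 4.18]. These sets increase with $R$. Let $D$ be the closure of their union. Then $w^0\in D\subset K$.

*Step 2: every nearest point $w^*$ of $D$ to a point $z$ belongs to $\Sigma(z)$.* Since $N_K(w^*)$ is a cone, we may replace $z$ by $(z+w^*)/2$. Then $w^*$ is the unique minimizer of $\varphi=|\cdot-z|^2$ on $D$.

Given $\eta>0$, choose $R$ and $a\in D^R$ with $\varphi(a)\le\varphi(w^*)+\eta$, and points $v^k\in\Omega_k(R)$ approaching $a$. Apply Lemma 3.2 with $A_k=\{v^k\}$, $B_k=\emptyset$ and $\beta=0$. Alternative (i) is impossible because $\varphi\ge0$.

Alternative (ii) and (a) give $\bar w\in\Sigma(z)$ with $\varphi(\bar w)\le\varphi(w^*)+2\eta$. The deformations are paths in $X_k(R')$ starting in $\Omega_k(R)$, so $\bar w\in D$. Since $\Sigma(z)$ is finite, $\bar w=w^*$ for small $\eta$.

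*Step 3: nearest points in $D$ are unique.* Suppose that $z$ has two nearest points $w^1\ne w^2$. By Step 2 it has only finitely many. Choose an open ball $O$ centred at $w^1$ whose closure contains no other nearest point.

Move $z$ slightly so that it avoids the hyperplanes of Lemma 2.2, and put $\varphi=|\cdot-z|^2$. Replace $w^1,w^2$ by nearby points $a^1\in O$ and $a^2\notin\bar O$ of a common set $D^R$. If these changes are small enough, there is $\beta$ with

$$m_0:=\max\{\varphi(a^1),\varphi(a^2)\}<\beta<\inf_{D\cap\partial O}\varphi. \tag{6}$$

Let $B_k$ consist of two points of $\Omega_k(R)$ approaching $a^1$ and $a^2$. Let $A_k$ be the image of a path joining them in $\Omega_k(R)$.

Consider deformations of $(A_k,B_k)$ within $X_k(R')$, where we may take $R'\ge R$ to be an integer. Their end sets are path connected and contain $B_k$. They therefore lie in $\Omega_k(R')$, and their projections meet $\partial O$ for large $k$. The crossing points accumulate in $D\cap\partial O$. By (6), alternative (i) of Lemma 3.2 is impossible.

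Each $w\in\Sigma(z)$ with $\varphi(w)>m_0$ is a strict local minimizer of $\varphi$ on $K$ and differs from $a^1$. As there are finitely many, we can choose $\eta\in(0,\beta-m_0)$ and open balls $O_w$ centred at these points such that

$$a^1\notin\bar O_w,\qquad\varphi>\varphi(w)+\eta\ \text{ on }K\cap\partial O_w. \tag{7}$$

Alternative (ii) and (a) give $\bar w\in\Sigma(z)$ with $\varphi(\bar w)\ge\beta-\eta>m_0$. The connected end sets $A_k'$ contain points approaching $a^1$ and points approaching $\bar w$. Their projections therefore meet $\partial O_{\bar w}$. A cluster point of the crossings lies in $K\cap\partial O_{\bar w}$ and satisfies $\varphi\le\varphi(\bar w)+\eta$. This contradicts (7).

*Step 4: convexity and finiteness.* The Bunt–Motzkin theorem states that a closed subset of $\mathbb R^d$ in which every point of $\mathbb R^d$ has a unique nearest point is convex [23, Chapter 12]. So $D$ is convex. Applying Step 2 to $z=w+\xi$ with $\xi\in N_D(w)$ gives $N_D(w)\subset N_K(w)$.

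By Step 2 and Lemma 2.2, the continuous map $\Pi_D$ agrees at every point with one of the affine maps $\Pi_A$, $A\in\mathcal A$. Fix finitely many hyperplanes containing all points where two distinct such maps agree. On each component of their complement, $\Pi_D$ equals a single $\Pi_A$.

Consequently only finitely many sets $D$ can arise as $w^0$ varies. Each $D=\Pi_D(\mathbb R^d)$ is a convex finite union of polyhedra, hence a polyhedron. These sets cover $K$, which proves (c).

*(d) implies (c).* Let $w\in D_j$, and let $Q$ be the face with $w\in\operatorname{ri}Q$. By (d), $w$ is a limit of points $w'\in\operatorname{ri}Q$ lying in no other piece. At these points $\hat N_K(w')=N_{D_j}(w')=N_{D_j}(w)$, and (c) follows.

*(c) implies (d).* Discard repeated pieces. Suppose that $\dim(D_i\cap Q)=\dim Q$ for a non-empty face $Q$ of $D_j$, with $i\ne j$. We first show that

$$T_{D_i}(w)\subset T_{D_j}(w)\quad\text{for a dense set of }w\in D_i\cap\operatorname{ri}Q. \tag{8}$$

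The cone $N_{D_j}$ is constant on $\operatorname{ri}Q$ and spans the orthogonal complement of the directions of $Q$. By Fubini's theorem, for almost every $w\in D_i\cap\operatorname{ri}Q$ and almost every $\xi$ in this cone, $w+\xi$ avoids the hyperplanes of Lemma 2.2. By (c) and that lemma, $\xi\in\hat N_K(w)\subset N_{D_i}(w)$. Taking closures and polars gives (8).

Near a point satisfying (8), $D_i$ is contained in $D_j$. Thus $\dim(D_i\cap D_j)=\dim D_i$. Apply the same argument with $i,j$ exchanged and $Q=D_i$. It shows that the two pieces have the same affine hull and that their relative interiors meet.

The situation is now symmetric, so assume $D_i\not\subset D_j$. Then $\operatorname{ri}D_i$ contains a relatively open part of a facet of $D_j$. There, $T_{D_i}$ is the whole direction space of the affine hull, while $T_{D_j}$ is a half-space of it. This contradicts (8) for that facet. □

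**Corollary 4.1** *For each of the following sets, every regularization has a limit point that is not M-stationary on some projection problem:*

- *the complementarity set $L^q$, for any $q\ge1$;*
- *the vanishing set $\{(a,b):b\ge0,\ ab\le0\}$;*
- *the or-set $\{(a,b):a\le0\text{ or }b\le0\}$.*

*Property (b) holds for the switching set $\{(a,b):ab=0\}$, for the sets of vectors with at most $s$ non-zero entries, and for products of these sets and convex polyhedra.*

*Proof* Suppose that one of the first three sets satisfies (d). It is not convex near the origin, so at least two pieces contain the origin. By (d), the origin is a vertex of none of them. Each of them therefore contains a non-trivial segment centred at the origin.

The set $L^q$ contains no such segment. A convex subset of the vanishing set containing one lies in $\{b=0\}$, and such pieces cannot cover the set near the origin. For the or-set, the two-dimensional pieces through the origin are locally half-planes. At least two are needed, and their interiors are disjoint by (d). They would then cover a full neighbourhood of the origin, which is false.

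The switching and cardinality sets are unions of distinct subspaces of equal dimension, so they satisfy (d). Property (c) is preserved by products. □

## 5 Existence of Spurious Limit Points for the MPCC

Let $K=L^q\subset\mathbb R^{2q}$. Problem (3) satisfies MPCC-LICQ at every feasible point. The origin is W-stationary, with unique multiplier $-2\alpha z$.

A *pattern* is a subset $\sigma\subset\{1,\dots,2q\}$. A regularization *accepts* $\sigma$ if the origin is a limit point on some problem (3) whose multiplier is negative on $\sigma$ and positive elsewhere.

Of the $4^q$ patterns, only $\sigma=\emptyset$ is compatible with M-stationarity. Those compatible with C-stationarity contain both indices or neither index of each pair. We call these $2^q$ patterns the *C-patterns*.

**Theorem 5.1** *Consider a regularization of $L^q$ whose limit points on all projection problems are W-stationary.*

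1. *It accepts a pattern that meets every pair. At the corresponding limit point, all $q$ pairs violate the M-stationarity condition.*
2. *It accepts at least $2^q$ patterns.*
3. *If it accepts exactly $2^q$ patterns, they are the C-patterns.*

*Proof* We attach a homology group to each pattern and show that a non-zero group forces acceptance. For prism operators and barycentric subdivision, see [24, Section 2.1].

*Step 1: the groups.* Consider sequences $a=(a_k)$ of singular chains of a common degree, with coefficients in $\mathbb Z/2$, such that $a_k$ is supported in $X_k(R)$ for some $R$ independent of $k$. Identify sequences that agree for large $k$. They form a chain complex.

Let $\ell(a)$ be the set of points approached, along subsequences, by points of $\operatorname{supp}a_k$. It is a compact subset of $K$. For $U$ relatively open in $K$, let $\mathcal C(U)$ be the subcomplex defined by $\ell(a)\subset U$. Then

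$$\mathcal C(\emptyset)=0,\qquad\mathcal C(U)\cap\mathcal C(U')=\mathcal C(U\cap U').$$

If $U\ne\emptyset$, then $\mathcal C(U)$ has non-zero homology. Indeed, Lemma 3.1 gives a sequence of single points approaching a point of $U$, and a single point is not a boundary.

Put

$$U_\sigma=\{w\in K:w_j>0\text{ for some }j\in\sigma\}.$$

Let $\mathcal H_\sigma$ be the total homology of $\mathcal C(K)/\mathcal C(U_\sigma)$, and let $\mathcal N=\{\sigma:\mathcal H_\sigma\ne0\}$. We have just seen that $\emptyset\in\mathcal N$.

*Step 2: every $\sigma\in\mathcal N$ is accepted.* Let $a$ represent a non-zero class of $\mathcal H_\sigma$, so that $\ell(\partial a)\subset U_\sigma$. For $M\ge1$, put $z_j=M$ on $\sigma$ and $z_j=-1$ elsewhere. For $\varphi=|\cdot-z|^2$,

$$\varphi(w)-\varphi(0)=|w|^2-2M\sum_{j\in\sigma}w_j+2\sum_{j\notin\sigma}w_j. \tag{9}$$

Choose $M$ so large that (9) is less than $-1$ on the compact set $\ell(\partial a)$. Apply Lemma 3.2 with

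$$A_k=\operatorname{supp}a_k,\qquad B_k=\operatorname{supp}\partial a_k,\qquad\beta=\varphi(0)-\tfrac12.$$

Suppose that (i) holds, and let $a'$ be the sequence of deformed chains. The prism operators $T$ give

$$a-a'=\partial Ta+T\partial a.$$

Here $Ta\in\mathcal C(K)$. Also $T\partial a\in\mathcal C(U_\sigma)$, because the deformations fix $B_k$. Finally $\ell(a')\subset K\cap\{\varphi\le\beta\}$, which lies in $U_\sigma$ by (9) and $w\ge0$. The class of $a$ would then vanish, a contradiction.

Thus (ii) holds. With $\eta=\frac14$, it gives a limit point $\bar w$ with $\varphi(\bar w)\ge\varphi(0)-\frac34$. At a W-stationary point, every positive coordinate $w_j$ equals $z_j=M$. A non-zero W-stationary point therefore has $\varphi\le\varphi(0)-M^2$. Hence $\bar w=0$, and $\sigma$ is accepted.

*Step 3: a Mayer–Vietoris sequence.* Let $U,U'$ be proper relatively open subsets of $K$. We claim that

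$$\mathcal C(U)+\mathcal C(U')\hookrightarrow\mathcal C(U\cup U') \tag{10}$$

induces an isomorphism in homology.

Given $a\in\mathcal C(U\cup U')$, subdivide $a_k$ until its simplices have diameter at most $1/k$. Assign a simplex to $U$ if its first vertex satisfies

$$\operatorname{dist}(w,K\setminus U)\ge\operatorname{dist}(w,K\setminus U'),$$

and to $U'$ otherwise. At each point of $\ell(a)$, the larger of these distances is positive. So the subdivided sequence belongs to $\mathcal C(U)+\mathcal C(U')$. The chain homotopy between subdivision and the identity does not enlarge supports. Hence the quotient of the two complexes in (10) is acyclic, which proves the claim.

Let $i,j$ be the two indices of one pair, and let $\sigma$ contain neither. Since $w_iw_j=0$ on $K$,

$$U_{\sigma\cup\{i\}}\cap U_{\sigma\cup\{j\}}=U_\sigma,\qquad U_{\sigma\cup\{i\}}\cup U_{\sigma\cup\{j\}}=U_{\sigma\cup\{i,j\}}.$$

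By (10), we obtain the long exact sequence

$$\cdots\to\mathcal H_\sigma\to\mathcal H_{\sigma\cup\{i\}}\oplus\mathcal H_{\sigma\cup\{j\}}\to\mathcal H_{\sigma\cup\{i,j\}}\to\mathcal H_\sigma\to\cdots.$$

It is therefore impossible that exactly one of these four groups is non-zero.

*Step 4: counting.* View a pattern as a word of length $q$, whose letters are its intersections with the pairs. By Step 3, any chosen letter of a word in $\mathcal N$ can be replaced by some different letter without leaving $\mathcal N$. Starting from $\emptyset$ and changing each letter once proves the first claim.

A non-empty set of words with this replacement property has at least $2^q$ elements. Indeed, split it according to the last letter. At least two parts are non-empty, and each has the replacement property in the first $q-1$ letters. Induction gives the bound, and hence the second claim.

If equality holds, exactly two parts are non-empty. Replacement of the last letter shows that they have the same prefixes. By induction, $\mathcal N$ is a product of two-element sets of letters, each containing the empty letter.

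Suppose that the factor for a pair $\{i,j\}$ is $\{\emptyset,\{i\}\}$. Then $\mathcal H_{\{j\}}=\mathcal H_{\{i,j\}}=0$, so $\mathcal C(U_{\{i,j\}})/\mathcal C(U_{\{j\}})$ is acyclic. The sets $U_{\{i\}}$ and $U_{\{j\}}$ are disjoint, so (10) shows that $\mathcal C(U_{\{i\}})$ is acyclic. This contradicts Step 1. The factor $\{\emptyset,\{j\}\}$ is excluded in the same way. Every factor is therefore $\{\emptyset,\{i,j\}\}$, which proves the third claim. □

The bound is attained. With parameter $t_k$ and $\epsilon_k=o(t_k)$, the Scholtes method has C-stationary limit points under MPCC-MFCQ [7]. It therefore accepts exactly the $2^q$ C-patterns.

Branch selection over the $2^q$ natural pieces accepts no pattern containing a whole pair. Thus every individual non-empty pattern can be avoided by some method, although each method in Theorem 5.1 accepts at least $2^q-1$ of them.

## 6 Existence and Convergence of Strong Epsilon-Stationary Points

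We finally show that the remedy of [11] extends to every disjunctive set, and that one exact constraint is enough. Let $K=D_1\cup\dots\cup D_N$ be any decomposition into convex polyhedra, with $d_j=\operatorname{dist}(\cdot,D_j)^2$. Define the $C^1$ function

$$\Phi(a)=\sum_{j=1}^Na_j\prod_{i\ne j}\max(a_i,0)^2.$$

We have $\Phi(a)\le0$ if and only if $\min_ja_j\le0$. On $\{\Phi=0\}$, the gradient vanishes unless one $a_j$ is zero and all the others are positive. In that case it is a positive multiple of the $j$th unit vector. This imitates the behaviour at the corner of the functions used in [5,6].

With $t_k=k^{-3}$ and $\epsilon_k=k^{-4N}$, consider

$$\begin{aligned}\min_{x,\,y,\,\zeta}\ &f(x)+k\zeta\\ \text{s.t. }\ &y\ge0,\quad\sum_jy_j=t_k,\quad\Phi(a)\le0,\qquad a_j:=d_j(F(x))-\zeta-y_j.\end{aligned} \tag{11}$$

At an $\epsilon_k$-feasible point, $\min_ja_j\le k^{-2}$, so $k\zeta\ge k\operatorname{dist}(F(x),K)^2-O(1/k)$. This gives (R1), and $\zeta=0$ gives (R2). Thus (11) is a regularization.

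Following [11], we call an $\epsilon_k$-stationary point of (11) *strong* if $\Phi(a)\le0$ and $\nu^\Phi\Phi(a)=0$ hold exactly, where $\nu^\Phi$ is the multiplier of that constraint.

**Theorem 6.1**

1. *Every local minimizer of (11) is a KKT point, and hence strong $\epsilon_k$-stationary. Every strict local minimizer of (2) is a limit of the $x$-components of such points. No constraint qualification is needed.*
2. *If the $x$-components of strong $\epsilon_k$-stationary points converge along a subsequence to a feasible, asymptotically regular point $x^*$, then $x^*$ is M-stationary.*

*Proof* At a local minimizer, $\min_ja_j=0$, since otherwise $\zeta$ could be decreased. If $a_j=0$ and $y_j<t_k$, we could increase $y_j$ at the expense of another coordinate and again decrease $\zeta$. So exactly one $a_j$ vanishes, and $y_j=t_k$. The derivative of the last constraint with respect to $\zeta$ is then non-zero, and the active gradients are linearly independent. The point is a KKT point.

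Minimizing (11) over $(y,\zeta)$ gives $f(x)+k\operatorname{dist}(F(x),K)^2-kt_k$. The minimizers of this quadratic penalty function on a small closed ball around a strict local minimizer of (2) converge to its centre. For large $k$ they are interior and give local minimizers of (11). This proves the first claim.

Now take a strong $\epsilon_k$-stationary point with $k\ge2$, and put $w=F(x)$. Stationarity in $\zeta$ reads

$$\Big|k-\nu^\Phi\sum_j\partial_j\Phi(a)\Big|\le\epsilon_k.$$

Hence $\nu^\Phi>0$ and $\nabla\Phi(a)\ne0$. Exact complementarity gives $\Phi(a)=0$, so $a_j=0<a_i$ for one $j$ and all $i\ne j$. The number $\omega=\nu^\Phi\partial_j\Phi(a)$ lies in $(0,k+1]$, and

$$\|\nabla f(x)+2\omega\nabla F(x)^T(w-\Pi_{D_j}w)\|_\infty\le\epsilon_k. \tag{12}$$

Approximate feasibility gives $y_j-y_i\le(N+2)t_k=:r^2$ for all $i$. Therefore $d_j(w)\le\operatorname{dist}(w,K)^2+r^2$.

By Ekeland's variational principle [20, Proposition 1.43], there is $u\in K$ with $|u-\Pi_{D_j}w|\le r$ that minimizes $|w-\cdot|^2+r|\cdot-u|$ on $K$. Thus $\operatorname{dist}(2(w-u),N_K(u))\le r$, and

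$$\operatorname{dist}\big(2\omega(w-\Pi_{D_j}w),N_K(u)\big)\le3\omega r=O(k^{-1/2}).$$

Along the given subsequence, $u\to F(x^*)$. Relation (12) and asymptotic regularity now give M-stationarity. □

## 7 Conclusions

For smooth regularizations fixed independently of the objective and of the iterates, ordinary epsilon-stationarity can guarantee M-stationary limit points only when selecting a convex branch already does. The MPCC does not have this property, so no auxiliary variables, penalty terms or smaller tolerances can replace the exactness required in [11]. Within this class, C-stationarity is the unique optimum in the number of accepted strict sign patterns. One exactly treated constraint removes the obstruction for every finite union of convex polyhedra, under asymptotic regularity.

Our results do not cover methods that adapt their subproblems to the iterates or that test second-order conditions. The characterization also uses polyhedrality through Lemma 2.2. We leave open its counterpart for curved sets, such as those arising in conic complementarity.
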